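\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\D}{\mathcal D}
\newcommand{\U}{\mathcal U}
\newcommand{\dn}{{\downarrow}}
\DeclareMathOperator{\med}{med}

\title{\Large\bf Convexly Rich Domains Augmented with Complete Indifference: A Characterization of Generalized Target Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At least three agents choose a public alternative from an arbitrary set. Their common preference domain contains complete indifference and a convex family of utility functions in which every alternative is the unique maximizer of some member. It is otherwise unrestricted. We show that a rule is pairwise strategy-proof if and only if it is group strategy-proof, and if and only if it is a \emph{generalized target rule} for a tree order on its range. Neither onto-ness nor single-peakedness is assumed. When the alternatives form $\mathbb R^d$ and all Euclidean preferences are admissible, the range must lie on a line. On an interval, the result extends the theorem of De, Panda and Pramanik (2026) to arbitrary ranges and to every domain that contains complete indifference and the Euclidean preferences.
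\end{abstract}

\section{Introduction}

A society must choose one public alternative, and each of its members may abstain by reporting complete indifference. We ask which rules are \emph{pairwise strategy-proof}: no agent or pair of agents can misreport so that one of them gains and neither loses. \citet{DPP} answer this question for onto rules when there are at least three agents, the alternatives form the interval $[0,1]$, and every agent who does not abstain has single-peaked preferences. They obtain the \emph{target rules with a default}. Such a rule picks the efficient level nearest to a fixed target, and picks a fixed default if everyone abstains.

We remove three of these assumptions. The rule need not be onto, the set of alternatives is arbitrary, and preferences need not be single-peaked. Besides complete indifference, we only ask that the domain be \emph{convexly rich}: it contains a convex family of utility functions in which every alternative is the unique maximizer of some member. Any other preferences may be present as well. The Euclidean preferences on a convex set form such a family, so the single-peaked domain is covered, together with all of its enlargements.

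Theorem~\ref{T1} states that, with at least three agents, the pairwise strategy-proof rules on these domains are exactly the \emph{generalized target rules}, and that all of them are group strategy-proof. The range of such a rule is ordered as a tree. An agent accepts an alternative if she likes it at least as much as everything between it and the root. Among the alternatives that everyone accepts, the rule selects one that everyone ranks highest. The tree is a consequence of the incentive requirement and is not part of the model. Theorem~\ref{T2} identifies it on an interval, on a tree network and in $\mathbb R^d$. In the last case the range must lie on a line. Corollary~\ref{C1} gives a closed formula for single-plateaued preferences, of which the theorem of \citet{DPP} is a special case.

The paper belongs to the literature on strategy-proofness that begins with \citet{Moulin}; see \citet{Berga} for single-plateaued preferences and \citet{Serizawa} for manipulation by pairs. \citet{CSS} and \citet{CM} derive a tree or a semilattice from a strategy-proof rule. They assume that the rule is unanimous, anonymous and tops-only, whereas we assume none of these. We borrow from \citet{CM} the idea of reading an order off the outcomes at two-agent profiles, and from \citet{BP} the method of option sets. Group strategy-proof rules with a range of two alternatives are characterized by \citet{BBM} and \citet{Manjunath}. In dimension at least two, \citet{TYZ} show that unanimous, weakly group strategy-proof location rules are dictatorial. Our result for $\mathbb R^d$ concerns rules whose range is not given in advance and need not be convex.

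Target rules come from the literature on solidarity. \citet{Thomson} and \citet{CT} characterize them on an interval, and \citet{Vohra} and \citet{Klaus} on trees. \citet{Gordon07} relates solidarity to group strategy-proofness for efficient rules in a general model with a variable population. Target rules also arise from false-name-proofness \citep{TIY}, which \citet{Bu} connects to population monotonicity.

The earlier result closest in spirit to Theorem~\ref{T1} is due to \citet{Gordon15}. On attribute-based domains, he shows that solidarity and efficiency are compatible only if the attribute space is a tree, and that they then characterize unanimity rules. There the domain is generated by a given system of attributes, and efficiency is an axiom. Here the alternatives carry no structure, and the only axiom is an incentive constraint on pairs in a fixed population. The main new step is to show that when an agent moves along a segment of utility functions, she can stop accepting an alternative only at a point where it is one of her best alternatives in the range.

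Section~\ref{S2} sets out the model, and Section~\ref{S3} states the characterizations. Section~\ref{S4} examines what happens without convexity. Section~\ref{S5} concludes. The proofs are collected in the Appendix.

\section{Model}\label{S2}

Let $A$ be a nonempty set of alternatives and $N=\{1,\dots,n\}$ a set of agents. A \emph{preference} is a complete and transitive relation on $A$. We write $R_i$ for the preference of agent $i$, $P_i$ for its strict part, and $Q$ for a generic preference. Complete indifference is denoted by $R^0$, and an agent who reports it is said to \emph{abstain}. All agents have the same set $\D$ of admissible preferences. Profiles are written $R=(R_1,\dots,R_n)=(R_S,R_{-S})$, and $R^{0N}$ is the profile at which everyone abstains.

\begin{defn}
A \emph{rule} is a map $f:\D^n\to A$. It is \emph{onto} if its range is $A$.
\end{defn}

\begin{defn}
A coalition $S\subseteq N$ \emph{manipulates} $f$ at $R$ if, for some $R'_S\in\D^{|S|}$, we have $f(R'_S,R_{-S})\,R_i\,f(R)$ for all $i\in S$ and $f(R'_S,R_{-S})\,P_j\,f(R)$ for some $j\in S$. The rule is \emph{strategy-proof} if no single agent ever manipulates it, \emph{pairwise strategy-proof} if no coalition of at most two agents does, and \emph{group strategy-proof} if no coalition does.
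\end{defn}

We turn to the domain. A utility function $u:A\to\mathbb R$ is identified with the preference it represents whenever it appears as a report.

\begin{defn}
The domain $\D$ is \emph{minimally rich} if every $a\in A$ is the unique best alternative of some $R^a\in\D$. It is \emph{convexly rich} if there is a convex set $\U$ of functions $A\to\mathbb R$, each representing a preference in $\D$, such that every $a\in A$ is the unique maximizer of some $u_a\in\U$.
\end{defn}

No topology or continuity is involved, and every superset of a convexly rich domain is convexly rich. For example, let $A\subseteq\mathbb R^d$ be convex. The \emph{Euclidean} preferences are represented by the functions $a\mapsto c-\|a-\theta\|^2$ with $\theta\in A$ and $c\in\mathbb R$, and these functions form a convex set. We single out three environments.

\begin{enumerate}
\item[(I)] $A=[0,1]$, and $\D$ contains the Euclidean preferences.
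\item[(II)] $A=\mathbb R^d$, and $\D$ contains the Euclidean preferences.
\item[(III)] $A$ is a \emph{tree network}, that is, a finite tree whose edges are line segments, and $\D$ contains the continuous single-peaked preferences.\footnote{A preference is single-peaked if it has a unique best point and decreases strictly along every path leaving that point.}
\end{enumerate}

In (III) we let $\U$ consist of the continuous functions that are strictly concave along every path. In all three environments we take $u_a=-d(a,\cdot)^2$, where $d$ is the Euclidean or path distance. We write $[a,b]$ for the segment or path joining $a$ and $b$. If $[a,b]$, $[a,c]$ and $[b,c]$ have a common point, it is unique and is called the \emph{median}, $\med(a,b,c)$.

\section{Main Results}\label{S3}

We first describe the structure that replaces the interval and its target.

\begin{defn}
A \emph{tree order} on a nonempty set $X\subseteq A$ is a partial order $\preceq$ such that every set $\dn a=\{b\in X\mid b\preceq a\}$ is totally ordered and any $a,b\in X$ have a greatest lower bound $a\wedge b$.
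\end{defn}

The least element of $X$, if there is one, is the \emph{target}, and $\dn a$ is then the route from the target to $a$. A preference $Q$ \emph{accepts} the alternatives in
\[
C(Q)=\{a\in X\mid a\,Q\,b\text{ for all }b\preceq a\}.
\]
For a profile $R$, put $C(R)=\bigcap_{i\in N}C(R_i)$.

\begin{defn}
A preference $Q$ is \emph{compatible} with $(X,\preceq)$ if it has a best element in each set $\dn a$, and if $a\in C(Q)$ and $b\preceq a$ imply $b\in C(Q)$.
\end{defn}

Thus a compatible preference rises weakly along each route until it reaches its maximum there, and once it has fallen it never returns to that level. This is a version with indifferences of the semi-single-peakedness of \citet{CSS}.

\begin{defn}\label{GTR}
A rule $f$ is a \emph{generalized target rule} on $(X,\preceq)$, where $\preceq$ is a tree order on $X$, if every preference in $\D$ is compatible with $(X,\preceq)$ and, at every profile $R$,
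\[
f(R)\in C(R)\qquad\text{and}\qquad f(R)\,R_i\,a\ \text{ for all $i\in N$ and all $a\in C(R)$}.
\]
\end{defn}

The pair $(X,\preceq)$ therefore determines $f(R)$ up to a choice among alternatives between which all agents are indifferent. That choice is unrestricted. At $R^{0N}$ it is the choice of a default.

\begin{theorem}\label{T1}
Let $n\ge3$, and let $\D$ be a convexly rich domain containing $R^0$. For a rule $f:\D^n\to A$, the following are equivalent:
\begin{enumerate}
\item[(a)] $f$ is pairwise strategy-proof;
\item[(b)] $f$ is group strategy-proof;
\item[(c)] $f$ is a generalized target rule on some $(X,\preceq)$.
\end{enumerate}
In this case $X$ is the range of $f$. Moreover, the order can be chosen so that $f(R)=\bigwedge_{i:R_i\ne R^0}\tau_i$ at every $R\neq R^{0N}$ at which each non-abstaining agent $i$ has a preference in $\U$ with a unique best element $\tau_i$ in $X$.
\end{theorem}

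In environments (I)--(III) the tree order is geometric. Call $(X,x)$ a \emph{target pair} if the following two conditions hold.
\begin{itemize}
\item $X\subseteq A$ is nonempty and closed, and any three points of $X$ have a median that belongs to $X$. In (I) the median condition is automatic, and in (II) it says that $X$ lies on a line.
\item Either $x\in X$ or, in (II) only, $x$ is an infinite end of that line towards which $X$ is unbounded.
\end{itemize}
For $a,b\in X$, write $b\preceq_x a$ if $b\in[x,a]$. This is a tree order, with $a\wedge b=\med(a,b,x)$.

\begin{theorem}\label{T2}
Let $n\ge 3$ and $R^0\in\D$. In each of the environments (I), (II) and (III), a rule is pairwise strategy-proof if and only if it is a generalized target rule on $(X,\preceq_x)$ for some target pair $(X,x)$.
\end{theorem}

A given pair supports a rule only if all admissible preferences are compatible with it and the unanimous choice in Definition~\ref{GTR} exists at every profile. For single-plateaued preferences on an interval, both requirements always hold. A preference on $[0,1]$ is \emph{single-plateaued} if, for some $y\le z$, it is strictly increasing on $[0,y]$, constant on $[y,z]$ and strictly decreasing on $[z,1]$. This includes $R^0$ and all single-peaked preferences. Given a nonempty closed set $X$, let $l_i$ and $r_i$ be the smallest and the largest of agent $i$'s best elements in $X$. Put $L(R)=\max_i l_i$ and $\rho(R)=\min_i r_i$.

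\begin{corollary}\label{C1}
Let $n\geq3$ and $A=[0,1]$. Let $\D$ be any set of single-plateaued preferences that contains $R^0$ and the Euclidean preferences. A rule $f$ is pairwise strategy-proof if and only if there are a closed set $X\subseteq[0,1]$ and a point $x\in X$ such that, for every $R$,
\[
\begin{cases}
f(R)\in X\cap[L(R),\rho(R)], & \text{if } L(R)\le\rho(R),\\[0.3em]
f(R)=\med\big(\rho(R),x,L(R)\big), & \text{if } \rho(R)<L(R).
\end{cases}
\]
\end{corollary}

The proofs are in the Appendix. Several remarks follow.

\begin{remark}
Let $\D$ consist of $R^0$ and the single-peaked preferences, and let $f$ be onto, so that $X=[0,1]$. At $R\ne R^{0N}$, the numbers $\rho(R)$ and $L(R)$ are the smallest and the largest reported peak, and Corollary~\ref{C1} selects the point between them that is nearest to $x$. At $R^{0N}$ any outcome is allowed. This is Theorem~1 of \citet{DPP}.
\end{remark}

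\begin{remark}
Under a generalized target rule, no alternative in the range Pareto dominates the outcome, since the grand coalition cannot manipulate. Also, $C(R)$ does not depend on who reports which preference. Hence permuting the reports leaves the outcome unchanged up to unanimous indifference.
\end{remark}

\begin{remark}
In (II), projecting Euclidean peaks orthogonally onto a line and applying a target rule with a default on that line gives a pairwise strategy-proof rule. Theorem~\ref{T2} shows that one cannot go beyond a line. For $n\ge3$ and $R^0\in\D$, no pairwise strategy-proof rule has even three non-collinear points in its range.
\end{remark}

\begin{remark}
Branching trees do occur with Euclidean preferences when $A$ is bounded. Let $A$ be the triangle whose vertices $e_1,e_2,e_3\in\mathbb R^2$ are unit vectors with sum zero, and let $\D$ consist of $R^0$ and the Euclidean preferences. Order $X=\{0,e_1,e_2,e_3\}$ as a star with target $0$. The peak $\theta$ accepts $e_k$ if and only if $\theta\cdot e_k\ge1/2$. The three numbers $\theta\cdot e_k$ sum to zero and are at least $-1/2$, so at most one vertex is accepted. Choose $e_k$ when $R\neq R^{0N}$ and everyone accepts $e_k$, and choose $0$ otherwise. This is a generalized target rule whose range is not collinear.
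\end{remark}

\begin{remark}
The assumptions $n\geq3$ and $R^0\in\D$ cannot be dropped. For $n=2$, a serial dictatorship is pairwise strategy-proof on the domain of \citet{DPP}, as they observe. On the single-peaked domain without $R^0$, a dictatorship is group strategy-proof. Neither rule has the symmetry noted in Remark~2.
\end{remark}

\section{Failure of the Characterization without Convexity}\label{S4}

We now weaken convex richness to minimal richness. The next example shows that a pairwise strategy-proof rule may then be onto and yet be manipulated by three agents.

\begin{example}\label{E1}
Let $n=3$ and $A=\{a_1,a_2,a_3,d,e\}$, with indices taken modulo $3$. The domain consists of $R^0$ and five other preferences. For $k=1,2,3$, the preference $Q^k$ ranks the alternatives strictly in the order
\[
a_k,\quad a_{k+1},\quad e,\quad d,\quad a_{k+2}.
\]
The preference $Q^d$ ranks $d$ first and is indifferent among the rest, and $Q^e$ does the same for $e$. This domain is minimally rich. Let $K$ be the set of $k$ such that some agent reports $Q^k$. Put $f(R)=d$ if someone reports $Q^d$, and otherwise put
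\[
f(R)=\begin{cases}
e,&\text{if }K=\emptyset,\\
a_k,&\text{if }K=\{k\},\\
a_{k+1},&\text{if }K=\{k,k+1\},\\
d,&\text{if }K=\{1,2,3\}.
\end{cases}
\]
The rule is onto. An agent who reports $Q^k$ confines the outcome to $\{a_k,a_{k+1},d\}$.

We check pairwise strategy-proofness. An agent who receives her unique best alternative belongs to no manipulating coalition. This settles the profiles that contain $Q^d$, so consider the others. If $K=\emptyset$, everyone receives a best alternative. If $K=\{k\}$, the agents with $Q^k$ remain truthful, so $e$ is out of reach and nobody else can gain. If $K=\{k,k+1\}$, the agents with $Q^{k+1}$ remain truthful, and all others regard $a_{k+1}$ as a best element of $\{a_{k+1},a_{k+2},d\}$. Finally, let $K=\{1,2,3\}$. The agent with $Q^k$ can only change the outcome to $a_{k+2}$, her worst alternative. The pair with $Q^k$ and $Q^{k+1}$ can only change it to $a_{k+2}$ or $a_k$, and each of these is worst for one of them.

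However, at $(Q^1,Q^2,Q^3)$ the outcome is $d$, while all three agents prefer $e$ and obtain it by reporting $Q^e$. So $f$ is not group strategy-proof. The implication from (c) to (b) in Theorem~\ref{T1} uses no richness, so $f$ is not a generalized target rule either. \hfill$\blacksquare$
\end{example}

Part of the structure nevertheless survives. Given a rule $f$ and $Q\in\D$, let
\[
O(Q)=\{f(R)\mid R\in\D^n\text{ and }R_i=Q\text{ for some }i\in N\}.
\]

\begin{prop}\label{P1}
Let $n\geq3$, let $\D$ be minimally rich with $R^0\in\D$, and let $f$ be pairwise strategy-proof with range $X$. Then $O(R^0)=X$, and:
\begin{enumerate}
\item[(a)] for every profile $R$ and agent $i$, we have $f(R)\,R_i\,a$ for all $a\in\bigcap_{j\ne i}O(R_j)$;
\item[(b)] for all $a\in X$ and $Q\in\D$, we have $a\in O(Q)$ if and only if $a\,Q\,b$ for all $b\in O(R^a)$.
\end{enumerate}
\end{prop}

\begin{remark}
By Proposition~\ref{P1}, acceptance is always governed by a single binary relation on the range, namely ``$b\in O(R^a)$''. In Example~\ref{E1} this relation has a cycle through $a_1,a_2,a_3$. The role of convexity is to make it a tree order with which all admissible preferences are compatible.
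\end{remark}

\section{Conclusion}\label{S5}

With at least three agents who may abstain, and on any convexly rich domain, immunity to manipulation by pairs is equivalent to immunity to manipulation by all coalitions. The rules with this property are the generalized target rules. The tree on which they operate is produced by the incentive constraints, and in Euclidean space with unrestricted peaks it lies on a line.

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{P1}}

We start with four observations.
\begin{enumerate}
\item[(i)] If $f(R)=a$ and some agent switches to $R^a$, the outcome remains $a$. This follows from strategy-proofness.
\item[(ii)] If $i\ne k$, then $f(R^0,R_{-k})\,R_i\,f(R)$. Otherwise $\{i,k\}$ manipulates at $(R^0,R_{-k})$ by having $k$ report $R_k$.
\item[(iii)] If $R_j=R^a$ and $f(R)=a$, the outcome remains $a$ when another agent switches to $R^0$. This follows from (ii).
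\item[(iv)] If $R_j=R^a$, $k\neq j$, $f(R^0,R_{-k})=a$ and $a\,R_k\,f(R)$, then $f(R)=a$. Otherwise $\{j,k\}$ manipulates at $R$ by having $k$ abstain.
\end{enumerate}
By (i) and (iii), $O(R^0)=X$, and $a\in O(R^a)$ for every $a\in X$.

\medskip\noindent\emph{Step 1. If $a\in O(Q)$ and $i\ne j$, then the outcome is $a$ when $i$ reports $Q$, $j$ reports $R^a$, and all others abstain.}

Some agent $i$ reports $Q$ at a profile with outcome $a$. By (i) and (iii), the statement holds for this $i$ and every $j\ne i$. Let $k\ne i$. Since $n\ge3$, we can choose $j\notin\{i,k\}$. Let $R$ be the profile with $R_i=R_k=Q$ and $R_j=R^a$ at which all others abstain. Then $f(R^0,R_{-k})=a$, so $a\,Q\,f(R)$ by (ii), and $f(R)=a$ by (iv). Hence $k$ also reports $Q$ at a profile with outcome $a$, and the statement holds with $k$ in place of $i$.

\medskip\noindent\emph{Step 2. If $R_j=R^a$ and $a\in O(R_i)$ for all $i\ne j$, then $f(R)=a$.}

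We use induction on the number of non-abstaining agents other than $j$. If there is at most one, Step~1 applies. Otherwise let $i$ and $k$ be two of them. By induction, $f(R^0,R_{-i})=f(R^0,R_{-k})=a$. The first profile and (ii) give $a\,R_k\,f(R)$. The second profile and (iv) then give $f(R)=a$.

\medskip
For (a), Step~2 shows that agent $i$ obtains any $a\in\bigcap_{j\neq i}O(R_j)$ by reporting $R^a$. Strategy-proofness gives the conclusion.

Put $F(Q,Q')=f(Q,Q',R^0,\dots,R^0)$. We record two facts, which are also used later.
\begin{enumerate}
\item[(F1)] $F(Q,Q')$ belongs to $O(Q)\cap O(Q')$. It is $Q$-best in $O(Q')$ and $Q'$-best in $O(Q)$.
\item[(F2)] No element of $X$ Pareto dominates $F(Q,Q')$ for the two preferences $Q$ and $Q'$.
\end{enumerate}
The first follows from (a). The second holds because agents $1$ and $2$ obtain any $a\in X$ by both reporting $R^a$.

For (b), suppose that $a\in O(Q)$. Then $F(Q,R^a)=a$ by Step~1, so $a$ is $Q$-best in $O(R^a)$ by (F1). Conversely, suppose that $a$ is $Q$-best in $O(R^a)$. Then $a\,Q\,F(Q,R^a)$, so (F2) forces $F(Q,R^a)=a$. Hence $a\in O(Q)$. \hfill$\blacksquare$

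\subsection{Proof of Theorem \ref{T1}}

Clearly (b) implies (a).

\medskip\noindent\textbf{(c) implies (b).} Let $f$ be a generalized target rule. Fix $R$, a coalition $S$ and a report $R'_S$, and put $a=f(R'_S,R_{-S})$. Then $a\in C(R_j)$ for all $j\notin S$. For $i\in S$, let $c_i$ be an $R_i$-best element of $\dn a$, taking $c_i=a$ whenever possible. Then $c_i\in C(R_i)$. Let $c$ be the least of the $c_i$ in the chain $\dn a$. By compatibility, $c\in C(R)$, so $f(R)\,R_i\,c$ for every $i$. If $c=a$, nobody gains from the deviation. If $c\ne a$, an agent $i\in S$ with $c_i=c$ has $f(R)\,R_i\,c\,P_i\,a$, so she loses. Thus $S$ does not manipulate. Note also that $f(u_a,\dots,u_a)=a$ for each $a\in X$, so $X$ is the range of $f$.

\medskip\noindent\textbf{(a) implies (c).} Let $f$ be pairwise strategy-proof with range $X$. We apply Proposition~\ref{P1} with $R^a=u_a$. An alternative is a \emph{top} of $v\in\U$ if it maximizes $v$ on $X$. By (F1), $v$ attains a maximum on every set $O(Q)$, and in particular on $X=O(R^0)$. By Proposition~\ref{P1}(b), the functions $v\in\U$ with $b\in O(v)$ are those satisfying the linear inequalities $v(b)\geq v(c)$ for $c\in O(u_b)$. Hence they meet every segment of $\U$ in a closed subsegment, possibly empty.

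We use the following elementary form of the envelope theorem \citep[cf.][]{MS}. Suppose that $h(z')\ge h(z)+(z'-z)\gamma(z)$ for all $z,z'$ in an interval. Then $\gamma$ is nondecreasing and $h(z')-h(z)=\int_z^{z'}\gamma$. Indeed, each difference quotient of $h$ lies between the values of $\gamma$ at the two endpoints, and one passes to Riemann sums. In particular, $h$ is continuous.

\begin{claim}\label{K1}
Let $w,v\in\U$ and $v_t=(1-t)w+tv$. For $t\in[0,1]$, put $M(t)=\max_X v_t$ and $W(t)=\max_{O(w)}v_t$. If $W(t_0)<M(t_0)$, then $W$ is affine on $[t_0,1]$.
\end{claim}

\begin{proof}
The functions $M$ and $W$ are continuous by the envelope theorem. Define $v_t$ by the same formula for all real $t$, and let $\bar t$ be the point of $[0,1]$ nearest to $t$. For $(s,t)\in\mathbb R^2$, put
\[
g(s,t)=F(v_{\bar s},v_{\bar t}),\qquad \beta(s,t)=(v-w)(g(s,t)),
\]
\[
p(s,t)=v_s(g(s,t)),\qquad q(s,t)=v_t(g(s,t)).
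\]

\emph{Step 1: envelope formulas.} For $s,s'\in[0,1]$, strategy-proofness gives $v_s(g(s,t))\ge v_s(g(s',t))$. Adding this to the same inequality with $s$ and $s'$ exchanged shows that $\beta$ is nondecreasing in $s$. The inequality then holds for all real $s,s'$, because $v_s=v_{\bar s}+(s-\bar s)(v-w)$ and $(s-\bar s)(\beta(s,t)-\beta(s',t))\ge0$. The same argument applies to the second agent. So $\beta$ is bounded and nondecreasing in each variable, and
\begin{equation}\label{env}
p(s',t)-p(s,t)=\int_s^{s'}\beta(z,t)\,dz,\qquad q(s,t')-q(s,t)=\int_t^{t'}\beta(s,z)\,dz .
\end{equation}
By (F2), $p(t,t)=q(t,t)=M(t)$ on $[0,1]$, so $t\mapsto p(t,t)$ is continuous on $\mathbb R$. The monotone function $\beta$ is Lebesgue measurable. By \eqref{env}, $p$ and $q$ are measurable and locally bounded.

\emph{Step 2: the effects of the two agents are additive.} In the sense of distributions, \eqref{env} gives $\partial_sp=\beta=\partial_tq$. Applying $\partial_s\partial_t$ to the identity $q-p=(t-s)\beta$ yields
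\[
\partial_s\beta-\partial_t\beta=\partial_s\beta-\partial_t\beta+(t-s)\,\partial_s\partial_t\beta .
\]
Hence $\partial_s\partial_t\beta=0$ on $\{s<t\}$. Let $\kappa$ be a smooth probability density with compact support in $(0,1)^2$, and put
\[
\beta_\varepsilon(s,t)=\iint\beta(s+\varepsilon y,t+\varepsilon z)\,\kappa(y,z)\,dy\,dz .
\]
This function is smooth, and its mixed derivative vanishes on $\{t-s>\varepsilon\}$. By monotonicity, as $\varepsilon\downarrow0$ it converges everywhere to $\beta^+(s,t)=\lim_{h\downarrow0}\beta(s+h,t+h)$. Integrating the mixed derivative over $[-1,s]\times[t,2]$ and passing to the limit, we obtain
\[
\beta^+(s,t)=\varphi(s)+\psi(t)\qquad(-1\le s<t\le2),
\]
where $\varphi(s)=\beta^+(s,2)-\beta^+(-1,2)$ and $\psi(t)=\beta^+(-1,t)$.

The functions $\varphi$ and $\psi$ are nondecreasing and right-continuous. Their Stieltjes measures $\mu$ and $\nu$ are finite and supported in $[0,1]$. Call a point of $(-1,2)$ \emph{regular} if it is an atom of neither measure. Since $\beta^+(s-h,t-h)\le\beta(s,t)\le\beta^+(s,t)$ for $h>0$, we have $\beta(s,t)=\varphi(s)+\psi(t)$ for regular $s<t$. For regular points and all real $r$, it follows that
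\begin{align}
v_r(g(s',t))-v_r(g(s,t))&=\int_{[s,s']}(r-z)\,d\mu(z) &&(s<s'<t),\label{mu}\\
v_r(g(s,t))-v_r(g(s,t'))&=\int_{[t',t]}(r-z)\,d\nu(z) &&(s<t'<t).\label{nu}
\end{align}
Indeed, in each line the two sides are affine in $r$ with the same slope. By \eqref{env}, they agree at $r=s'$ in \eqref{mu} and at $r=t$ in \eqref{nu}.

\emph{Step 3: no point of the support of $\mu$ lies strictly to the left of a point of the support of $\nu$.} Suppose that $y<y'$ are such points, and put $\delta=(y'-y)/3$. Let $I_0$ and $J_0$ be the open intervals of radius $\delta$ around $y$ and $y'$. We claim that there are intervals $I=[s,s']\subset I_0$ and $J=[t',t]\subset J_0$, with regular endpoints, whose lengths $|I|$ and $|J|$ satisfy
\begin{equation}\label{IJ}
|I|\,\mu(I)<\delta\,\nu(J)\qquad\text{and}\qquad|J|\,\nu(J)<\delta\,\mu(I).
\end{equation}
If $\mu$ has an atom of mass $m$ in $I_0$, first choose $J$ around $y'$ with $|J|\nu(\mathbb R)<\delta m$. Then $\nu(J)>0$, and we choose $I$ around the atom with $|I|\mu(\mathbb R)<\delta\nu(J)$. The case in which $\nu$ has an atom in $J_0$ is symmetric. In the remaining case, take intervals of length less than $\delta$ around $y$ and $y'$, and shrink the heavier one until $\mu(I)=\nu(J)>0$. A small perturbation makes the endpoints regular and preserves \eqref{IJ}.

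By \eqref{mu} and \eqref{nu}, the affine function $\Delta(r)=v_r(g(s',t'))-v_r(g(s,t))$ equals
\[
\int_I(r-z)\,d\mu(z)-\int_J(r-z)\,d\nu(z).
\]
The intervals $I$ and $J$ are at distance at least $\delta$. Therefore
\[
\Delta(s)\ge-|I|\mu(I)+\delta\nu(J)>0,\qquad \Delta(t)\ge\delta\mu(I)-|J|\nu(J)>0 .
\]
So $\Delta>0$ on $[s,t]$. This interval meets $[0,1]$ because $\mu(I)>0$, and hence it contains $\bar s$ and $\bar t$. Thus both $v_{\bar s}$ and $v_{\bar t}$ strictly prefer $g(s',t')$ to $F(v_{\bar s},v_{\bar t})$, contrary to (F2).

\emph{Step 4: conclusion.} By (F1), $W(t)=q(-\tfrac12,t)$ on $[0,1]$. For regular $t\in(0,1)$, take $s=-\tfrac12$ and $r=s'$ in \eqref{mu}, and let $s'\uparrow t$ through regular points. This gives
\[
M(t)-W(t)=\int\max\{t-z,0\}\,d\mu(z),
\]
which extends to all $t\in[0,1]$ by continuity. If $W(t_0)<M(t_0)$, the support of $\mu$ therefore contains a point below $t_0$. By Step~3, $\psi$ is constant on $[t_0,1]$. By \eqref{env}, $W$ is an integral of $\beta(-\tfrac12,\cdot)$, which equals $\psi$ almost everywhere on $[0,1]$. Hence $W$ is affine on $[t_0,1]$.
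\end{proof}

The next claim is the key step.

\begin{claim}\label{K2}
Let $v_0,v_1\in\U$, $b\in O(v_0)$ and $b\notin O(v_1)$. Then $b$ is a top of $v_\lambda=(1-\lambda)v_0+\lambda v_1$ for some $\lambda\in[0,1)$.
\end{claim}

\begin{proof}
The set of $\lambda$ with $b\in O(v_\lambda)$ is an interval $[0,\lambda^*]$ with $\lambda^*<1$. Replacing $v_0$ by $v_{\lambda^*}$, we may assume that $b\notin O(v_\lambda)$ for all $\lambda>0$. We show that $b$ is then a top of $v_0$. Suppose instead that $v_0(a)>v_0(b)$ for some $a\in X$.

Let $w=u_b$. Subtract constants so that $w$, $v_0$ and $v_1$ vanish at $b$. For $\lambda,t\in[0,1]$, put
\[
v_{\lambda,t}=(1-t)w+tv_\lambda,\qquad H(\lambda,t)=\max_{O(w)}v_{\lambda,t}.
\]
The alternative $b$ belongs to $O(w)$ and maximizes both $w$ and $v_0$ there, by Proposition~\ref{P1}(b). Hence $H(0,t)=0$ and $H(\lambda,t)\le t\lambda H(1,1)$. Choose $t_0\in(0,1)$ with $v_{0,t_0}(a)>0$. Then there is $\varepsilon>0$ such that $H(\lambda,t_0)<v_{\lambda,t_0}(a)$ for all $\lambda\in[0,\varepsilon]$. For these $\lambda$, Claim~\ref{K1} shows that $H(\lambda,\cdot)$ is affine on $[t_0,1]$.

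Fix $t_1\in(t_0,1)$, and let $c_\lambda$ maximize $v_{\lambda,t_1}$ on $O(w)$. The affine function $t\mapsto v_{\lambda,t}(c_\lambda)$ is nowhere above $H(\lambda,\cdot)$ and touches it at $t_1$. So the two agree on $[t_0,1]$, and $c_\lambda$ also maximizes $v_{\lambda,1}=v_\lambda$ on $O(w)$. Applying the envelope theorem in $\lambda$, at $t=t_1$ and at $t=1$, gives
\[
H(\varepsilon,t_1)=t_1\int_0^\varepsilon(v_1-v_0)(c_\lambda)\,d\lambda=t_1H(\varepsilon,1).
\]
On the other hand, $H(\varepsilon,t_1)=(1-t_1)w(c_\varepsilon)+t_1H(\varepsilon,1)$. Thus $w(c_\varepsilon)=0$, which means that $c_\varepsilon=b$. So $b$ maximizes $v_\varepsilon$ on $O(u_b)$, and $b\in O(v_\varepsilon)$ by Proposition~\ref{P1}(b). This is a contradiction.
\end{proof}

For $a,b\in X$, define
\[
b\preceq a\iff b\in O(u_a).
\]
Then $\dn a=O(u_a)$, and Proposition~\ref{P1}(b) says that $O(Q)=C(Q)$ for every $Q\in\D$.

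\begin{claim}\label{K3}
The relation $\preceq$ is a partial order.
\end{claim}

\begin{proof}
It is reflexive because $a\in O(u_a)$. If $b\preceq a$ and $a\preceq b$, then (F1) shows that $F(u_a,u_b)$ equals both $a$ and $b$. For transitivity, let $c\preceq b\preceq a$ with $c\ne b$, and suppose that $c\notin O(u_a)$. By Claim~\ref{K2}, $c$ is a top of $(1-\lambda)u_b+\lambda u_a$ for some $\lambda<1$. But $u_b(b)>u_b(c)$, and $u_a(b)\ge u_a(c)$ because $u_a$ accepts $b$. This is a contradiction.
\end{proof}

\begin{claim}\label{K4}
Let $v\in\U$ and $b\in O(v)$.
\begin{enumerate}
\item[(a)] If $c\prec b$ and $b$ is not a top of $v$, then $v(b)>v(c)$.
\item[(b)] If $c\in O(v)$ is incomparable with $b$, then both $b$ and $c$ are tops of $v$.
\end{enumerate}
\end{claim}

\begin{proof}
(a) We have $b\notin O(u_c)$. By Claim~\ref{K2}, $b$ is a top of $(1-\lambda)v+\lambda u_c$ for some $\lambda<1$, and $\lambda>0$ by assumption. Since $u_c(c)>u_c(b)$, it follows that $v(b)>v(c)$.

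(b) Since $c\notin O(u_b)$, Claim~\ref{K2} makes $c$ a top of $w=(1-\lambda)v+\lambda u_b$ for some $\lambda<1$. Both $v$ and $u_b$ accept $b$, so $b\in O(w)$. Since $b\notin O(u_c)$, Claim~\ref{K2} makes $b$ a top of $(1-\lambda')w+\lambda'u_c$ for some $\lambda'<1$. For $\lambda'>0$ the only top of this function is $c$. So $\lambda'=0$, and both $b$ and $c$ are tops of $w$. If $\lambda=0$, we are done. If $\lambda>0$, then $v(c)>v(b)$. Hence, if the conclusion failed, we would have $v(c)>v(b)$ and, by symmetry, $v(b)>v(c)$.
\end{proof}

\begin{claim}\label{K5}
The relation $\preceq$ is a tree order, and $u_a$ is strictly increasing on $\dn a$.
\end{claim}

\begin{proof}
The only top of $u_a$ is $a$. So $\dn a=O(u_a)$ is a chain by Claim~\ref{K4}(b), and $u_a$ is strictly increasing on it by Claim~\ref{K4}(a). By (F1), $F(u_a,u_b)$ lies in $\dn a\cap\dn b$ and maximizes $u_a$ there. It is therefore the greatest lower bound of $a$ and $b$.
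\end{proof}

\begin{claim}\label{K6}
Every $Q\in\D$ is compatible with $(X,\preceq)$.
\end{claim}

\begin{proof}
By (F1), $F(Q,u_a)$ is a $Q$-best element of $\dn a$. Suppose that $b\prec a$, $a\in O(Q)$ and $b\notin O(Q)$. Put $c=F(Q,u_b)$. By (F1) and Claim~\ref{K5}, $c$ is the greatest element of $O(Q)\cap\dn b$, and so $c\prec b$.

Let $v_t=(1-t)u_b+tu_a$ for $t\in[0,1]$. Both $u_a$ and $u_b$ accept $b$ and $c$ and rank $b$ strictly above $c$. Hence every $v_t$ does the same. The function $G(t)=\max_{O(Q)}v_t$ is continuous by the envelope theorem. The maximum is attained at $e_t=F(Q,v_t)$, which lies in $O(Q)\cap O(v_t)$. There are three cases.

\emph{Case 1:} $e_t\preceq b$. Then $e_t\preceq c$, and so $G(t)\le v_t(c)$.

\emph{Case 2:} $b\prec e_t$. Then $G(t)\ge v_t(b)$, because $v_t$ accepts $e_t$.

\emph{Case 3:} $e_t$ and $b$ are incomparable. Then $G(t)=v_t(b)$ by Claim~\ref{K4}(b).

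Thus the continuous function $G(t)-\frac12\big(v_t(b)+v_t(c)\big)$ never vanishes. It is negative at $t=0$, where $G(0)=u_b(c)$, and positive at $t=1$, where $G(1)=u_a(a)$. This is impossible.
\end{proof}

By the definition of $O$, we have $f(R)\in\bigcap_iO(R_i)=C(R)$. By Proposition~\ref{P1}(a), every agent weakly prefers $f(R)$ to every element of $C(R)$. Together with Claims~\ref{K5} and~\ref{K6}, this proves (c).

It remains to prove the last sentence of the theorem. Let $v\in\U$ have a unique top $\tau$. Then $v$ accepts $\tau$, and by Claim~\ref{K6} it accepts all of $\dn\tau$. It accepts nothing strictly above $\tau$ and, by Claim~\ref{K4}(b), nothing incomparable with $\tau$. So $C(v)=\dn\tau$, and $v$ is strictly increasing on this set by Claim~\ref{K4}(a). At a profile as in the theorem, therefore, $C(R)=\dn m$ for $m=\bigwedge_{i:R_i\neq R^0}\tau_i$. Each non-abstaining agent has $m$ as her unique best element of this set. Hence $f(R)=m$. \hfill$\blacksquare$

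\subsection{Proof of Theorem \ref{T2}}

\textbf{(If part)} This follows from Theorem~\ref{T1}.

\medskip\noindent\textbf{(Only-if part)} Let $f$ be pairwise strategy-proof, and let $(X,\preceq)$ be as constructed above. Say that $b$ is \emph{between} $a$ and $c$ if $a\wedge c\preceq b$ and at least one of $b\preceq a$ and $b\preceq c$ holds.

\begin{claim}\label{K7}
If $b$ is between $a$ and $c$, then no $v\in\U$ has both $v(a)>v(b)$ and $v(c)>v(b)$.
\end{claim}

\begin{proof}
Suppose that $v$ does, and assume without loss of generality that $b\preceq a$. Replacing $v$ by $(1-\varepsilon)v+\varepsilon u_z$, where $z$ is a top of $v$ and $\varepsilon>0$ is small, we may assume that $v$ has a unique top.

Every function on the segment from $u_a$ to $v$ ranks $a$ strictly above $b$. Since $b\in O(u_a)$, Claim~\ref{K2} gives $b\in O(v)$. The same argument on the segment from $v$ to $u_c$ gives $b\in O(u_c)$. Hence $b=a\wedge c$.

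Let $a'$ and $c'$ maximize $v$ on $\dn a$ and $\dn c$, respectively. Both belong to $O(v)$, and $v$ ranks both strictly above $b$. Since $v$ accepts $b$, it follows that $b\prec a'$ and $b\prec c'$. As $b=a\wedge c$, the alternatives $a'$ and $c'$ are incomparable. By Claim~\ref{K4}(b), both are tops of $v$, a contradiction.
\end{proof}

\begin{claim}\label{K8}
For $a,b,c\in X$, the three meets $a\wedge b$, $a\wedge c$ and $b\wedge c$ have a greatest element, and it equals $\med(a,b,c)$.
\end{claim}

\begin{proof}
We first note that if $y\notin[a,c]$, then some $v\in\U$ ranks both $a$ and $c$ strictly above $y$. In (I), take as peak whichever of $a$ and $c$ is farther from $y$. In (II), choose a vector $h$ with $h\cdot a>h\cdot y$ and $h\cdot c>h\cdot y$, and take the peak $Kh$ with $K$ large. In (III), take $v=-d(a,\cdot)^2-K\,d(\cdot,[a,c])$ with $K$ large. By Claim~\ref{K7}, every element of $X$ between $a$ and $c$ therefore lies in $[a,c]$.

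Any two of the three meets have a common upper bound, so they are comparable. Let $m$ be the greatest, say $m=a\wedge b$. Then $m$ is between each two of $a,b,c$. Hence it lies on all three segments.
\end{proof}

By (F1), every set $O(Q)$ contains a nearest point to each point of $A$, so it is closed. In particular, $X$ and the sets $\dn a$ are closed. By Claim~\ref{K8}, $X$ contains the median of any three of its points. In (II), it follows that $X$ lies on a line.

Fix $a_0\in X$. By Claim~\ref{K5}, the distance from $a_0$ increases strictly as one moves down the chain $\dn a_0$. We distinguish two cases.

\emph{Case 1: $\dn a_0$ is bounded.} It is then compact, and its farthest point $x$ from $a_0$ is its least element. For every $a\in X$ we have $x\preceq a_0\wedge a\preceq a$. So Claim~\ref{K8} gives $a\wedge b=\med(a,b,x)$ for all $a,b\in X$.

\emph{Case 2: $\dn a_0$ is unbounded.} We are then in (II). Choose points $z_k\in\dn a_0$ that tend to an end $x$ of the line containing $X$. Given $a,b\in X$, we have $z_k\preceq a_0\wedge a\wedge b$ for all large $k$. So Claim~\ref{K8} gives $a\wedge b=\med(a,b,z_k)=\med(a,b,x)$ for all large $k$.

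In both cases $(X,x)$ is a target pair, and $b\preceq a$ if and only if $\med(a,b,x)=b$, that is, if and only if $b\in[x,a]$. Thus $\preceq$ coincides with $\preceq_x$. \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{C1}}

By Theorem~\ref{T2}, it suffices to show that, for each closed $X\subseteq[0,1]$ and $x\in X$, the generalized target rules on $(X,\preceq_x)$ are the rules in the statement.

A single-plateaued preference has a best element in every nonempty closed set. Its best elements are the points of the set on the plateau if there are any. Otherwise they are among the points of the set adjacent to the plateau. So $l_i$ and $r_i$ exist. On $X$, the preference $R_i$ increases strictly up to $l_i$, is constant from $l_i$ to $r_i$, and decreases strictly from $r_i$ on. Consequently
\[
C(R_i)=X\cap[\min\{x,l_i\},\max\{x,r_i\}],
\]
and $R_i$ is compatible with $(X,\preceq_x)$. Writing $L=L(R)$ and $\rho=\rho(R)$, we obtain
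\[
C(R)=X\cap[\min\{x,L\},\max\{x,\rho\}].
\]

\emph{Case 1: $L\le\rho$.} The set $X\cap[L,\rho]$ is nonempty, lies in $C(R)$, and consists of the alternatives that are best in $X$ for everyone. So these are exactly the outcomes allowed by Definition~\ref{GTR}.

\emph{Case 2: $\rho<L$.} If $\rho<x<L$, then $C(R)=\{x\}$. If $x\le\rho$, then $C(R)=X\cap[x,\rho]$. On this set all preferences are weakly increasing, and that of an agent with $l_i=L$ is strictly increasing. So $\rho$ is the only allowed outcome. Symmetrically, if $x\ge L$, the only allowed outcome is $L$. In each subcase the outcome is $\med(\rho,x,L)$. \hfill$\blacksquare$

\end{document}
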